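# The size of optimal branch-and-bound trees for correlation clustering on random signed digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much enumeration the classical integer programming formulation of the correlation clustering (CC) problem requires on random signed digraphs with $n$ vertices, fixed arc density $d\in(0,1]$ and fixed proportion $q\in(0,1)$ of negative arcs. Branching is on single variables and is otherwise unrestricted. Let $\rho=q(1-d+dq)/((1-q)(1-dq))$. With high probability, the linear relaxation is exact if $\rho<1/2$. For $\rho\ge 1/2$, the smallest branch-and-bound tree has $n^{(\alpha+o(1))n}$ leaves, where $\alpha=1-\sqrt{2-2\rho}$ if $\rho\le1$ and $\alpha=1$ otherwise. We also bound what cutting planes can achieve. For fixed $r\ge3$, adding all valid inequalities on at most $r$ vertices puts the threshold between one node and exponentially many at exactly $\rho=1-1/\lceil r/2\rceil$. For $q>1/2$, trees with $n^{(1-o(1))n}$ leaves remain necessary even with all valid inequalities on $o(n/\ln n)$ vertices and the standard semidefinite constraint.

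*Keywords:* Structural balance; Correlation clustering; Integer programming; Branch-and-cut; Random signed graph.

## 1. Introduction

Balance theory, which goes back to Heider [14], describes a social group through the positive and negative ties among its members. In the formalizations of Cartwright and Harary [4] and Davis [7], a group is balanced when it splits into factions with friendly ties inside and hostile ties across. Doreian and Mrvar [11] measured the distance from this state by the least number of ties violated by a partition. Computing this number is the correlation clustering (CC) problem [2].

Figueiredo and Moura [12] solved the CC problem exactly with the classical formulation by triangle inequalities, which they call IP(CC). To find its limits, they tested it on random signed digraphs with up to 50 vertices. The outcome depended strongly on the proportion $q$ of negative arcs. One node always sufficed for $q=0.2$, several instances with $q=0.5$ were left unsolved, and all instances with $q=0.8$ were solved. They proposed valid inequalities and branch-and-cut as the next step. This raises the question of how much can be gained from better branching rules or from cuts.

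We study this question for fixed densities and a growing number $n$ of vertices. Branching is on single variables, and all results hold with high probability. There are three main results.

First, we find the exponent of the smallest branch-and-bound tree for IP(CC) at every pair of densities (Theorem 3.1). Below an explicit value of $q$, which lies between $1/3$ and $\sqrt2-1$, the root suffices. Above it, the smallest tree has $n^{(\alpha+o(1))n}$ leaves, where $\alpha$ grows continuously from $0$ and equals $1$ for $q\ge1/2$. For comparison, there are $n^{(1-o(1))n}$ partitions in all, and dynamic programming over vertex subsets solves every instance in time $3^nn^{O(1)}$.

Second, we locate the threshold when all valid inequalities on a fixed number of vertices are available (Theorem 4.1). It always stays below $q=1/2$.

Third, for $q>1/2$ we show that the exponent remains $1$ even with a semidefinite bound and all valid inequalities on $o(n/\ln n)$ vertices (Theorem 4.2).

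Section 2 fixes the model and reviews related work. Section 3 treats IP(CC) and compares the result with the experiments of [12]. Section 4 treats the strengthened formulations, and Section 5 lists open questions. Routine probabilistic estimates are proved in Appendix A.

## 2. Notation and problem definition

Let $D=(V,A,s)$ be a loopless signed digraph on $V=\{1,\dots,n\}$, with positive arcs $A^+$, negative arcs $A^-$ and unit weights.

**Problem 2.1 (CC problem).** Find a partition of $V$ minimizing the number of negative arcs inside clusters plus the number of positive arcs between clusters.

Let $s_{ij}\in\{1,-1,0\}$ be the sign of the arc $(i,j)$, with $0$ for an absent arc. For an unordered pair $e=ij$, put
$$c_e=s_{ij}+s_{ji},\qquad c_e^+=\max(c_e,0),\qquad c_e^-=\max(-c_e,0).$$
We write $c(S)$ for the sum of $c_e$ over the pairs inside $S$, and $c(S,S')$ for the sum over the pairs joining disjoint sets $S$ and $S'$.

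A partition $P$ is encoded by the vector $x^P$, with $x^P_{ij}=1$ if $P$ separates $i$ and $j$, and $x^P_{ij}=0$ otherwise. After identifying $x_{ij}$ with $x_{ji}$ and dropping the constant $|A^-|$, formulation IP(CC) reads

$$\text{minimize}\quad c\cdot x=\sum_{i<j}c_{ij}x_{ij}\tag{1}$$
$$\text{subject to}\quad x_{ij}\le x_{ik}+x_{kj}\quad\text{for distinct } i,j,k\in V,\tag{2}$$
$$x_{ij}\in\{0,1\}\quad\text{for distinct } i,j\in V.\tag{3}$$

Let $z^*$ be its optimal value. The partition with one cluster has value $0$, and the partition into singletons has value $c(V)$.

A *tree* is a finite rooted binary tree in which each inner node chooses a pair $ij$, and its two children add the fixings $x_{ij}=0$ and $x_{ij}=1$. We consider three relaxations at a node $N$.

- $Q(N)$ consists of the vectors with $0\le x\le1$ that satisfy (2) and the fixings of $N$.
- For $r\ge3$, $Q_r(N)$ imposes every linear inequality that involves at most $r$ vertices and is valid for the partitions satisfying the fixings of $N$. Equivalently, on the pairs inside any set of at most $r$ vertices, $x$ agrees with a convex combination of such partitions.
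- $Q_r^+(N)$ also requires the matrix $Y(x)$, with unit diagonal and off-diagonal entries $1-x_{ij}$, to be positive semidefinite. Every partition satisfies this constraint.

Since (1) takes integer values, a node can be *fathomed* if $c\cdot x>z^*-1$ for every $x$ in its relaxation.

**Problem 2.2 (Smallest tree).** Find the least number of leaves of a tree all of whose leaves can be fathomed. We denote it by $\tau(D)$, $\tau_r(D)$ and $\tau_r^+(D)$ for the three relaxations.

**Remark 2.3.** We have $\tau(D)\ge\tau_r(D)\ge\tau_r^+(D)$. The optimal value is supplied for free, so lower bounds on these quantities hold for all variable selection rules, node orders and primal heuristics. Fixing a variable by reduced costs amounts to a branching with one fathomed child. Allowing it saves a factor of at most $n^2$.

To our knowledge, Problem 2.2 has not been studied for the CC problem. The closest precedent is due to McDiarmid [17], who showed that coloring algorithms that branch by merging or separating two vertices take superexponential time on random graphs. Chvátal [6] proved exponential lower bounds for random knapsack problems. Dey, Dubey and Molinaro proved polynomial upper bounds for random programs with a fixed number of constraints [9], and exponential lower bounds under general disjunctions for other programs [10]. Our counting argument is a form of the asymmetric prover–delayer method of Beyersdorff, Galesi and Lauria [3].

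More is known about the root node. Poljak and Tuza [19] analyzed the triangle relaxation of max-cut on random graphs. Avis and Umemoto [1] studied its strengthening by inequalities on boundedly many vertices. Our averaging of inequalities at the root follows the approach of these works. Half-integral solutions give the integrality gap example for the CC problem in [5]. Exactness of linear relaxations is studied in [15] for structured signed graphs and in [8] for planted bisections. Semidefinite methods are known to recover planted clusterings [16], and we claim no novelty for Lemma 2.4(ii) below.

Throughout, $d\in(0,1]$ and $q\in(0,1)$ are fixed. Independently, each ordered pair is a positive arc with probability $d(1-q)$, a negative arc with probability $dq$, and absent otherwise. The parameter $q$ is called $d^-$ in [12]. The $c_e$ are then independent and identically distributed in $\{-2,\dots,2\}$. Put

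$$\mu^+=\mathbb E\,c_e^+=2d(1-q)(1-dq),\qquad \mu^-=\mathbb E\,c_e^-=2dq(1-d+dq),$$
$$\rho=\mu^-/\mu^+,\qquad \mu=\mathbb E\,c_e=\mu^+(1-\rho)=2d(1-2q).$$

The ratio $\rho$ increases with $q$ and equals $1$ at $q=1/2$.

*With high probability* (w.h.p.) means with probability $1-n^{-\omega(1)}$. Our results therefore also hold when $|A|$ and $|A^-|$ are prescribed by rounding their expectations, since this conditions on an event of probability $n^{-O(1)}$. Implicit constants may depend on all fixed parameters. We write $J$ for an all-ones matrix and $\|\cdot\|$ for the operator norm.

**Lemma 2.4.** *Fix a positive integer $L$. The following hold w.h.p.*

*(i) The matrices $(c_{ij})$, $(c^+_{ij})$ and $(c^-_{ij})$, with zero diagonals, are within $O(\sqrt n)$ in operator norm of $\mu J$, $\mu^+J$ and $\mu^-J$, respectively. Every partition $P$ that separates exactly $b$ pairs satisfies $c\cdot x^P=\mu b+O(n^{3/2})$.*

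*(ii) If $q<1/2$, then $c\cdot x\ge0$ whenever $Y(x)$ is positive semidefinite. In particular, $z^*=0$.*

*(iii) If $q=1/2$, then $z^*\ge c(V)-O(n^{3/2})$. If $q>1/2$, then $z^*\ge c(V)-O(n\ln n)$.*

*(iv) If $q<1/2$, then all disjoint nonempty sets $S_1,\dots,S_m$ of size at most $L$ satisfy*
$$\sum_{i<j}\max(c(S_i,S_j),0)\ge\mu^+\binom m2-n^{7/4}.$$

*(v) For each $t\le L$ there is a constant $p_t>0$ with the following property. For every family of disjoint sets of size $t$, the graph $G$ joining two of them when $c(S,S')>0$ has an adjacency matrix satisfying $\|\mathrm{Adj}(G)-p_tJ\|\le2n^{2/3}$.*

The proof is in Appendix A.

## 3. Branch-and-bound with the classical formulation

**Theorem 3.1.** *If $\rho<1/2$, then w.h.p. $\tau(D)=1$. If $\rho\ge1/2$, then for every fixed $\varepsilon>0$, w.h.p.*
$$n^{(\alpha-\varepsilon)n}\le\tau(D)\le n^{(\alpha+\varepsilon)n},\qquad\text{where}\quad
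\alpha=\begin{cases}1-\sqrt{2-2\rho}&\text{if }\rho<1,\\ 1&\text{if }\rho\ge1.\end{cases}$$

Solving $\rho=1/2$ gives the critical proportion of negative arcs,
$$q^*(d)=\frac{2}{3-d+\sqrt{(3-d)^2+4d}}.$$
It tends to $1/3$ as $d\to0$ and equals $\sqrt2-1$ at $d=1$.

This section proves all of Theorem 3.1 except the lower bound for $\rho\ge1$. That case follows from Remark 2.3 and the stronger Theorem 4.2.

### 3.1. Instances solved at the root

Let $h\ge2$, and let $S,S'$ be disjoint sets with $|S|=h-1$ and $|S'|=h$. They have $(h-1)^2$ *inner* pairs, lying inside $S$ or inside $S'$, and $h(h-1)$ *crossing* pairs. The corresponding 2-partition inequality of Grötschel and Wakabayashi [13] is

$$\sum_{e\text{ inner}}x_e\le\sum_{e\text{ crossing}}x_e.\tag{4}$$

To check its validity, put $b_C=|C\cap S'|-|C\cap S|$ for each cluster $C$ of a partition. The left side minus the right side equals $(1-\sum_Cb_C^2)/2$. This is nonpositive because the integers $b_C$ sum to $1$. For $h=2$, inequality (4) is (2).

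**Lemma 3.2.** *Fix $h\ge2$ and suppose $\rho<1-1/h$. W.h.p., every $x\ge0$ that satisfies all inequalities (4) has $c\cdot x\ge0$.*

*Proof.* Put $u_e=c_e^+/\mu^+$ and $v_e=c_e^-/\mu^-$. These variables are bounded and have mean $1$. Multiply (4) by $\prod_{f\text{ crossing}}u_f\prod_{f\text{ inner}}v_f$ and sum over all $(S,S')$. This gives
$$\sum_e I_e\,v_ex_e\le\sum_e X_e\,u_ex_e.$$
Here $I_e$ is the sum of the multipliers in which $e$ is inner, with the factor of $e$ omitted. The sum $X_e$ is defined likewise, with $e$ crossing.

Let $K=\Theta(n^{2h-3})$ be the number of choices of $(S,S')$ divided by $\binom n2$. By independence and symmetry,
$$\mathbb E I_e=(h-1)^2K,\qquad \mathbb E X_e=h(h-1)K.$$
Changing one $c_f$ changes $I_e$ and $X_e$ by $O(K/n)$ if $f$ meets $e$, and by $O(K/n^2)$ otherwise. The squares of these bounds sum to $O(K^2/n)$. Fix $\eta>0$. By the bounded differences inequality (7), with probability $1-e^{-\Omega(n)}$ all $I_e$ and $X_e$ are within a factor $1\pm\eta$ of their means. Then
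$$\sum_e c_e^-x_e\le\frac{1+\eta}{1-\eta}\cdot\frac{\rho h}{h-1}\sum_ec_e^+x_e.$$
The factor on the right is less than $1$ for small $\eta$. $\square$

Since $z^*\le0$, the case $h=2$ proves the first assertion of Theorem 3.1.

### 3.2. A lower bound for every branching rule

The *classes* of a node are the components of the graph on $V$ formed by the pairs fixed to $0$. The node is *consistent* if no pair fixed to $1$ lies inside a class. In that case the partition into classes satisfies all its fixings. Two classes are *blocked* if some pair fixed to $1$ joins them.

Fix $\beta\in(0,1)$ and a positive integer $L$ such that $\kappa=1-\beta-1/L>0$. Put $B=\lfloor n^2/\ln^6n\rfloor$. A class is *small* if it has at most $L$ vertices. A consistent node is *shallow* if

- every class has at most $2L$ vertices,
- there are at least $\kappa n$ small classes, and
- at most $B$ pairs of small classes are blocked.

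**Lemma 3.3.** *A tree with no shallow leaf has at least $n^{(\beta-o(1))n}$ leaves.*

*Proof.* Let $\ell=\lfloor\beta n\rfloor$, and take a word with $\ell$ zeros and $B$ ones. Walk down from the root as follows. At a node branching on $ij$:

1. If $i$ and $j$ are in the same class, take the child $x_{ij}=0$.
2. If they are in distinct small classes that are not blocked, read the next letter of the word and take the corresponding child.
3. Otherwise, take the child $x_{ij}=1$.

Stop after the step that reads the last letter.

We claim that every visited node is shallow. Each step preserves consistency. Only small classes are merged, so no class has more than $2L$ vertices. There are at most $\ell$ merges, so at least $(1-\beta)n$ classes remain, and at most $n/L$ of them are not small.

Now take two blocked small classes, and consider the earliest pair between them that was fixed to $1$. At that moment its endpoints were in distinct small classes that were not blocked. The fixing therefore consumed a letter $1$. Hence at most $B$ pairs of small classes are blocked, and the claim follows.

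The walk thus meets no leaf, and so it reads the whole word. Walks for different words split at the first letter where the words differ, and end in disjoint subtrees. The number of leaves is at least
$$\binom{B+\ell}{\ell}\ge(B/\ell)^\ell=n^{(\beta-o(1))n}.\qquad\square$$

To prevent shallow nodes from being fathomed, we use the following fractional solutions.

**Lemma 3.4.** *Let $N$ be a shallow node, let $H$ be a graph on its classes in which no edge is a blocked pair, and let $0<\theta\le1/2$. Define $x_{ij}=0$ inside classes, $x_{ij}=1-\theta$ between classes adjacent in $H$, and $x_{ij}=1$ otherwise. Then $x\in Q(N)$, and $x\in Q_r(N)$ if $\theta\le1/r$. Moreover,*
$$c\cdot x\le c(V)+2Ln-\theta\sum_{SS'\in H}c(S,S').\tag{5}$$

*Proof.* The fixings hold by construction. Inequality (2) holds for vertices in three different classes, because all three values lie in $[1/2,1]$. It holds in the other cases because $x_{ij}$ depends only on the classes of $i$ and $j$, and vanishes inside a class.

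Suppose $\theta\le1/r$, and let $U$ be a set of at most $r$ vertices. At most $r$ classes meet $U$, so the edges of $H$ among them split into $r$ matchings. Select each matching with probability $\theta$, and no matching with the remaining probability. Merge the pairs of classes in the selected matching. The resulting partition satisfies the fixings of $N$, and its expectation agrees with $x$ inside $U$.

Finally, $c\cdot x=c(V)-\sum_Sc(S)-\theta\sum_{SS'\in H}c(S,S')$, where $S$ runs over the classes. At most $Ln$ pairs lie inside classes, and $|c_e|\le2$. $\square$

**Lemma 3.5.** *Suppose $q<1/2$, and fix $\theta\in(0,1/2]$ and $\beta\in(0,1)$ with $\theta(1-\beta)^2>1-\rho$. For a sufficiently large constant $L$, w.h.p. every shallow node has a vector as in Lemma 3.4 with $c\cdot x\le z^*-1$.*

*Proof.* Choose $L$ so that $\kappa>0$ and $\theta\kappa^2>1-\rho$. Let $H$ join two small classes when they are not blocked and $c(S,S')>0$. By Lemma 2.4(iv),
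$$\sum_{SS'\in H}c(S,S')\ge\mu^+\binom{\lceil\kappa n\rceil}2-n^{7/4}-2L^2B=\frac{\mu^+n^2}2\bigl(\kappa^2-o(1)\bigr).$$
Lemma 2.4(i) gives $c(V)=\mu^+(1-\rho)n^2/2+O(n^{3/2})$. Hence, by (5),
$$c\cdot x\le\frac{\mu^+n^2}2\bigl(1-\rho-\theta\kappa^2+o(1)\bigr)\le-1$$
for large $n$. By Lemma 2.4(ii), $z^*=0$. $\square$

For $1/2<\rho<1$, take $\theta=1/2$ and any $\beta\in(0,\alpha)$. No shallow node can be fathomed, so Lemma 3.3 gives the lower bound of Theorem 3.1. For $\rho=1/2$ that bound is trivial.

### 3.3. A tree attaining the bound

We first bound what the relaxation can gain on vertices that have not yet been assigned. Put $\nu=\mu^--\mu^+/2$, so that $\mu+\nu=\mu^+/2$.

**Lemma 3.6.** *Suppose $\rho\ge1/2$. W.h.p., for all $R\subseteq V$ and all $x$ with $0\le x\le1$ satisfying (2),*
$$\sum_{e\subseteq R}c_ex_e\ge-\nu|R|^2/2-O(n^{3/2}).$$

*Proof.* Let $m=|R|\ge1$. Let $M^+$ and $M^-$ be the matrices indexed by $R$ with zero diagonal and entries $u_{ij}=c^+_{ij}/\mu^+$ and $v_{ij}=c^-_{ij}/\mu^-$. By Lemma 2.4(i), each has the form $J+E$, where $E$ has bounded entries and $\|E\|=O(\sqrt n)$.

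For two such matrices,
$$(J+E)(J+E')-mJ=JE'+EJ+EE'.$$
In each product on the right, one factor has Frobenius norm $O(m)$ and the other has operator norm $O(\sqrt n)$. The right side therefore has Frobenius norm $O(m\sqrt n)$, and the absolute values of its entries sum to $O(m^2\sqrt n)$.

Multiply (2) by $v_{ij}u_{ik}u_{kj}$ and sum over the ordered triples of distinct vertices of $R$. We obtain
$$\sum_{i\ne j}(M^+M^+)_{ij}\,v_{ij}x_{ij}\le2\sum_{i\ne k}(M^-M^+)_{ik}\,u_{ik}x_{ik}.$$
Replacing both matrix products by $mJ$ and dividing by $2m$ gives
$$\sum_{e\subseteq R}v_ex_e\le2\sum_{e\subseteq R}u_ex_e+O(n^{3/2}).$$
Since $c_e=\mu^+u_e-\mu^-v_e$, it follows that
$$\sum_{e\subseteq R}c_ex_e\ge-\nu\sum_{e\subseteq R}v_ex_e-O(n^{3/2}).$$
To finish, use $\nu\ge0$, $x\le1$ and $\sum_{e\subseteq R}v_e\le m^2/2+O(n^{3/2})$. $\square$

*Proof of the upper bound in Theorem 3.1.* We build the tree in rounds, starting with $R=V$. In each round, take the least vertex $i\in R$ and branch successively on all $x_{ij}$ with $j\in R\setminus\{i\}$. Declare $C=\{i\}\cup\{j\in R\setminus\{i\}:x_{ij}=0\}$ a completed cluster, and remove it from $R$.

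By (2), every feasible $x$ vanishes inside a completed cluster and equals $1$ between that cluster and all other vertices. A node with $R=\emptyset$ thus contains a single partition and can be fathomed. Always continuing until $R=\emptyset$ gives at most $n^n$ leaves, which settles the case $\rho\ge1$.

Now let $1/2\le\rho<1$, and fix $\beta\in(\alpha,1)$. Then $(1-\beta)^2<2(1-\rho)$, so every sufficiently small $\delta>0$ satisfies
$$(1-\delta)\mu>(1-\beta)^2\mu^+/2.\tag{6}$$
Call a completed cluster *light* if it has at most $\delta n$ vertices. Stop at the end of a round if $R=\emptyset$ or if the light clusters contain at least $\beta n$ vertices in total.

At a leaf, the light clusters contain at most $(\beta+\delta)n$ vertices, and there are at most $1/\delta$ other completed clusters. A leaf is determined by its completed clusters. To encode them, record for each vertex whether it is in $R$, in some light cluster, or in a specified non-light cluster. For each vertex of a light cluster, record also the least vertex of that cluster. The number of leaves is therefore at most
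$$(2+1/\delta)^n\,n^{(\beta+\delta)n}.$$

It remains to fathom a leaf $N$ with $R\ne\emptyset$. There $|R|\le(1-\beta)n$. Let $P$ consist of $R$ and the completed clusters. It separates every pair meeting a light cluster, except for at most $\delta n^2/2$ pairs inside light clusters. So it separates at least $(1-(1-\beta)^2-\delta)n^2/2-O(n)$ pairs.

Every $x\in Q(N)$ satisfies $c\cdot x=c\cdot x^P+\sum_{e\subseteq R}c_ex_e$. Lemmas 2.4(i) and 3.6 give
$$c\cdot x\ge\frac{n^2}2\Bigl[\mu\bigl(1-(1-\beta)^2-\delta\bigr)-\nu(1-\beta)^2\Bigr]-O(n^{3/2}).$$
The bracket equals $(1-\delta)\mu-(1-\beta)^2\mu^+/2$, which is positive by (6). Thus $c\cdot x>0\ge z^*$ for large $n$. Choosing $\beta+\delta<\alpha+\varepsilon$ completes the proof. $\square$

This tree depends only on $n,d,q$ and $\varepsilon$. Inspecting the digraph in order to select branching variables therefore cannot improve the exponent.

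### 3.4. Comparison with published experiments

Table 3 of [12] reports 16 instances for each of $q=0.2$, $0.5$ and $0.8$. The value $0.2$ is below $q^*(d)$ for every $d$, and all those instances were solved in one node. The five unsolved instances have $q=0.5$, where $\alpha=1$.

The instances with $q=0.8$ were easier, but Theorem 3.1 gives $\alpha=1$ for them as well. The table already shows rapid growth: for $d=0.5$ and $n=20,30,40,50$, the node counts are $1$, $1$, $69$ and $60349$. This comparison is only qualitative, since our result is asymptotic and does not model a solver's presolve or general-purpose cuts.

## 4. Strengthened formulations

We now add valid inequalities at every node, with no charge for finding them.

### 4.1. Inequalities on a fixed number of vertices

**Theorem 4.1.** *Fix $r\ge3$ and $\varepsilon>0$, and let $h=\lceil r/2\rceil$. The following hold w.h.p.*

*(a) If $\rho<1-1/h$, then $\tau_r(D)=1$.*

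*(b) If $\rho>1-1/h$, then $\tau_r(D)\ge2^{\Omega(n)}$.*

*(c) If $1-1/r<\rho<1$, then $\tau_r(D)\ge n^{(1-\sqrt{r(1-\rho)}-\varepsilon)n}$.*

*Proof.* Part (a) follows from Lemma 3.2, because (4) involves $2h-1\le r$ vertices. Part (c) follows from Lemmas 3.3–3.5 with $\theta=1/r$.

For $\rho\ge1$, part (b) follows from Theorem 4.2 below. Assume then that $1-1/h<\rho<1$, so that $z^*=0$. Define
$$\bar x_e=\frac{h-1}{2h-1}\ \text{ if }c_e>0,\qquad \bar x_e=\frac h{2h-1}\ \text{ otherwise}.$$
By Lemma 2.4(i), there is a constant $\eta>0$ such that, for large $n$,
$$c\cdot\bar x=\frac{(h-1)\mu^+-h\mu^-}{2h-1}\cdot\frac{n^2}2+O(n^{3/2})\le-\eta n^2.$$

Let $N$ be a consistent node, let $W$ be the set of vertices occurring in its fixings, and suppose $|W|\le\eta n/4$. Define $x$ by the partition into classes on $W$, by $1$ between $W$ and $V\setminus W$, and by $\bar x$ on $V\setminus W$. Then
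$$c\cdot x\le c\cdot\bar x+2|W|n\le-\eta n^2/2.$$

We check that $x\in Q_r(N)$. Let $|U|\le r\le2h$. The pairs inside $U\setminus W$ split into $2h-1$ matchings; choose one uniformly. Put each vertex of $U\setminus W$ on one of two sides by a fair coin. The coins are independent, except that a matched pair $e$ goes to the same side if $c_e>0$ and to opposite sides otherwise. A pair $e$ is then separated with probability
$$\frac{2h-2}{2h-1}\cdot\frac12+\frac{\mathbf 1[c_e\le0]}{2h-1}=\bar x_e.$$
The two sides, the classes in $W$, and singletons for the remaining vertices form a partition satisfying the fixings. Its expectation agrees with $x$ inside $U$. Hence $N$ cannot be fathomed.

Finally, take a tree whose leaves can all be fathomed, and follow a binary word of length $\lfloor\eta n/8\rfloor$ down from the root. If the branching pair has an endpoint outside the current set $W$, both children are consistent, and we let the next letter choose between them. Otherwise we take a consistent child by a fixed rule. Each letter adds at most two vertices to $W$, and the other steps add none. So the walk meets no leaf before the word ends. Different words lead to disjoint subtrees, giving at least $2^{\lfloor\eta n/8\rfloor}$ leaves. $\square$

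Thus the single family (4) already attains the best threshold possible with inequalities on $r$ vertices. For $d=0.5$ and $r=3,5,7$, the critical values of $q$ are approximately $0.372$, $0.424$ and $0.446$.

### 4.2. Large inequalities and the semidefinite constraint

**Theorem 4.2.** *Let $r=r(n)\ge3$, and fix $\varepsilon\in(0,1)$. The following hold w.h.p.*

*(a) If $q<1/2$, then $\tau_r^+(D)=1$.*

*(b) If $q=1/2$ and $r=o(\sqrt n)$, then $\tau_r(D)\ge n^{(1-\varepsilon)n}$.*

*(c) If $q>1/2$ and $r=o(n/\ln n)$, then $\tau_r^+(D)\ge n^{(1-\varepsilon)n}$.*

*Proof.* Part (a) is Lemma 2.4(ii). For the other parts, take $\beta=1-\varepsilon/2$ and $L>2/\varepsilon$. By Lemma 3.3, it suffices to show that no shallow node $N$ can be fathomed.

For some $t\le L$, the node has $m\ge\kappa n/L$ classes of size exactly $t$. Let $G$ be the graph of Lemma 2.4(v) on these classes. Obtain $H$ from $G$ by deleting the blocked pairs. The adjacency matrix of the deleted edges has Frobenius norm at most $\sqrt{2B}$. For large $n$, therefore,
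$$\|\mathrm{Adj}(H)-p_tJ\|\le2n^{2/3}+\sqrt{2B}\le n/\ln^2n.$$
It follows that $H$ has at least $(p_tm^2-mn/\ln^2n)/2=\Omega(n^2)$ edges. Since $J$ is positive semidefinite, it also follows that every eigenvalue of $\mathrm{Adj}(H)$ is at least $-n/\ln^2n$. Both facts persist when the other classes are added to $H$ as isolated vertices.

Let $x$ be the vector of Lemma 3.4, for some $\theta\le1/r$. Then $x\in Q_r(N)$. Each edge of $H$ has $c(S,S')\ge1$, so (5) gives
$$c\cdot x\le c(V)+2Ln-\Omega(\theta n^2).$$

For (b), take $\theta=1/r$. Then $\theta n^2/n^{3/2}\to\infty$, and Lemma 2.4(iii) gives $c\cdot x\le z^*-1$.

For (c), take $\theta=\min\{1/r,(\ln^2n)/n\}$. Then $\theta n^2/(n\ln n)\to\infty$, and again $c\cdot x\le z^*-1$. If $Z$ is the incidence matrix of vertices and classes, then
$$Y(x)=Z\bigl(I+\theta\,\mathrm{Adj}(H)\bigr)Z^{\mathsf T}.$$
The middle factor is positive semidefinite by the eigenvalue bound. Hence $x\in Q_r^+(N)$. $\square$

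## 5. Concluding remarks

On random signed digraphs of fixed densities, there are three regimes for methods that branch on the variables of IP(CC). For $q<q^*(d)$, the linear relaxation is already exact. For $q^*(d)<q<1/2$, every branching rule needs superexponentially many nodes, but 2-partition inequalities of sufficiently large constant size, or the semidefinite constraint, remove the need for branching. For $q>1/2$, the semidefinite constraint and all cuts on $o(n/\ln n)$ vertices together leave the exponent equal to that of complete enumeration.

Several questions remain. We have not determined the order of $\ln\tau_r(D)$ for $1-1/\lceil r/2\rceil<\rho\le1-1/r$, nor the size of semidefinite trees at $q=1/2$. Our lower bounds do not cover branching on general disjunctions, dominance rules, or arbitrary cuts involving a constant fraction of the vertices. It would also be useful to allow $d\to0$, since large social networks are sparse.

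## References

[1] D. Avis and J. Umemoto. Stronger linear programming relaxations of max-cut. *Mathematical Programming*, 97:451–469, 2003.

[2] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

[3] O. Beyersdorff, N. Galesi, and M. Lauria. A lower bound for the pigeonhole principle in tree-like resolution by asymmetric prover–delayer games. *Information Processing Letters*, 110:1074–1077, 2010.

[4] D. Cartwright and F. Harary. Structural balance: a generalization of Heider's theory. *Psychological Review*, 63:277–293, 1956.

[5] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *Journal of Computer and System Sciences*, 71:360–383, 2005.

[6] V. Chvátal. Hard knapsack problems. *Operations Research*, 28:1402–1411, 1980.

[7] J. A. Davis. Clustering and structural balance in graphs. *Human Relations*, 20:181–187, 1967.

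[8] A. Del Pia, A. Khajavirad, and D. Kunisky. Linear programming and community detection. *Mathematics of Operations Research*, 48, 2023.

[9] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in poly(n)-time. *Mathematical Programming*, 200, 2023.

[10] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198, 2023.

[11] P. Doreian and A. Mrvar. A partitioning approach to structural balance. *Social Networks*, 18:149–168, 1996.

[12] R. Figueiredo and G. Moura. Mixed integer programming formulations for clustering problems related to structural balance. *Social Networks*, 35:639–651, 2013.

[13] M. Grötschel and Y. Wakabayashi. Facets of the clique partitioning polytope. *Mathematical Programming*, 47:367–387, 1990.

[14] F. Heider. Attitudes and cognitive organization. *Journal of Psychology*, 21:107–112, 1946.

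[15] J.-H. Lange. Flow-partitionable signed graphs. arXiv:2005.01536, 2020.

[16] C. Mathieu and W. Schudy. Correlation clustering with noisy input. In *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[17] C. McDiarmid. Determining the chromatic number of a graph. *SIAM Journal on Computing*, 8:1–14, 1979.

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[19] S. Poljak and Zs. Tuza. The expected relative error of the polyhedral approximation of the max-cut problem. *Operations Research Letters*, 16:191–198, 1994.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A

We use the bounded differences inequality [18]. If $F$ is a function of independent variables, and changing the $i$th variable changes $F$ by at most $b_i$, then
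$$\Pr\bigl(|F-\mathbb EF|>a\bigr)\le2\exp\Bigl(-2a^2\Big/\sum_ib_i^2\Bigr).\tag{7}$$

We also need a standard consequence. Let $M$ be a symmetric matrix of order at most $n$ with zero diagonal. Suppose its entries above the diagonal are independent, have mean zero, and each lie in an interval of length $4$. The unit sphere has a $1/4$-net with at most $9^n$ points, and $\|M\|\le2\max|y^{\mathsf T}My|$, where $y$ ranges over the net [20, Chapter 4]. For each unit vector $y$, inequality (7) applies to $y^{\mathsf T}My$ with $\sum b_i^2\le64\sum_{i<j}y_i^2y_j^2\le32$. Hence
$$\Pr(\|M\|>a)\le2\cdot9^ne^{-a^2/64}.\tag{8}$$

*Proof of Lemma 2.4.* (i) Apply (8), with $a=20\sqrt n$, to each of the three matrices minus its expectation. Replacing $J-I$ by $J$ changes the norm by $O(1)$. In particular, $c(S)=\mu|S|^2/2+O(|S|\sqrt n)$ for every $S\subseteq V$. Substituting this in $c\cdot x^P=c(V)-\sum_{S\in P}c(S)$ gives the second assertion.

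(ii) Write $C=(c_{ij})=\mu(J-I)+M$, and put
$$\Lambda=\mathrm{diag}(C\mathbf1)-C=\mu(nI-J)+\mathrm{diag}(M\mathbf1)-M.$$
By (7), w.h.p. all row sums of $M$ are at most $n^{2/3}$ in absolute value. Also $\|M\|=O(\sqrt n)$ and $\mu>0$. So $\Lambda$ is positive definite on the orthogonal complement of $\mathbf1$. Since $\Lambda\mathbf1=0$, it is positive semidefinite. If $Y(x)$ is positive semidefinite too, then $2\,c\cdot x=\mathrm{tr}(\Lambda Y(x))\ge0$.

(iii) For $q=1/2$ we have $\mu=0$, and the claim follows from (i). For $q>1/2$ we have $\mu<0$, so some constant $\lambda>0$ satisfies $\mathbb Ee^{\lambda c_e}\le1$. For a fixed partition $P$, Markov's inequality gives
$$\Pr\Bigl(\sum_{S\in P}c(S)>\frac{2n\ln n}{\lambda}\Bigr)\le n^{-2n}.$$
There are at most $n^n$ partitions, so a union bound applies.

(iv) Fix the sets $S_1,\dots,S_m$, and let $e$ be one pair joining $S_i$ and $S_j$. Since $\mu>0$, Jensen's inequality gives
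$$\mathbb E\bigl[\max(c(S_i,S_j),0)\mid c_e\bigr]\ge\max\bigl(c_e+(|S_i||S_j|-1)\mu,\,0\bigr)\ge c_e^+.$$
The terms of the sum in (iv) thus have mean at least $\mu^+$. They are independent and lie in $[0,2L^2]$. By (7), the claim fails for this family with probability $e^{-\Omega(n^{3/2})}$. There are at most $(n+1)^n$ families of disjoint nonempty sets, so a union bound applies.

(v) Let $p_t$ be the probability that a sum of $t^2$ independent copies of $c_e$ is positive. It is positive because $d>0$ and $q<1$. For a fixed family, the edges of $G$ appear independently with probability $p_t$. Apply (8) to $\mathrm{Adj}(G)-p_t(J-I)$ with $a=n^{2/3}$. The failure probability is $e^{-\Omega(n^{4/3})}$, which again permits a union bound over all families. Finally, $\|p_tI\|\le1\le n^{2/3}$. $\square$
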